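# Lure Strategies against a Boundedly Rational Attacker in Stochastic Stackelberg Security Games with Any Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the security game of Cheng, Chen and Hong, the attacker follows a best response (BR) with probability $\lambda$ and a fixed stubborn strategy otherwise. The BR is computed without regard to the stubborn moves. For two targets, those authors compared a zero-determinant (ZD) strategy with the strong Stackelberg equilibrium (SSE) strategy for $\lambda$ near $0$ and near $1$. We determine the supremum of the defender's utility for every $\lambda\in(0,1)$, every number of targets and every stubborn strategy. We assume that the defender may display one public bit, and that the attacker's largest stage utility is not obtained on a guarded target. The supremum is what the defender would earn by choosing the attacker's rational moves herself, and it is the value of a linear program. Under further conditions on the utilities and the stubborn strategy, memory-one strategies approach it without any display once there are five targets, or three in a special case. In a class of two-target games we prove that they cannot, and that the known ZD strategy is the best memory-one strategy for small $\lambda$. In a subclass, a ZD strategy with two displayed bits is nearly optimal for all $\lambda$ bounded away from $1$.

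## I. Introduction

Persistent threats, such as those in moving target defense (MTD), are often modeled by repeated games in which the defender commits to a strategy and the attacker responds. The SSE strategy is designed for an attacker who always plays a BR. It may be a poor choice against one who sometimes falls back on a habit.

Cheng, Chen and Hong [1] studied this problem with two targets and memory-one strategies. They used the ZD strategies of Press and Dyson [2], which enforce a linear relation between the players' utilities. Their main results, Theorems 4 and 5, give two sets of values of $\lambda$. On a set $\Gamma_1$ containing $1$, a ZD strategy has a bounded loss relative to the SSE strategy. On a set $\Gamma_2$ containing $0$, it does at least as well. These results do not identify the best achievable utility, and [1] leaves games with more targets open.

Later work treats discounted equalizers [3] and multiple targets [4]. The latter concerns an attacker who always best responds. It also shows how restrictive the ZD requirement is: the uncovered utility pairs of all but two targets must lie on the enforced line, which generically fails with five or more targets. Dimou and McAvoy [5] characterize the relations enforceable with arbitrary memory. Zuo and Tang [6] compute optimal commitments with memory against a fully rational follower.

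Our approach is to offer a *lure*. Obeying the defender gives the attacker a small chance of entering a long, profitable phase. That phase lasts only while he passes tests which his stubborn strategy fails. The BR values the phase highly, but in actual play it ends quickly.

Promising a reward that a naive agent never collects is a known idea in contracting [7,8] and in planning with present bias [9]. Public signals are also known in security games [10]. Here we realize the idea with no payments and almost no memory, and show that it reaches the exact upper bound. The contributions are as follows.

- **The optimal utility.** For any number of targets, any stubborn strategy and any $\lambda\in(0,1)$, we find the optimal utility of a defender with one public bit, under the mild Assumption 1 (Theorem 4). Suppose in addition that the stubborn attacker stays on the target where interception is most valuable. Then one strategy with a larger display is $\varepsilon$-optimal both for $\lambda\le1-\varepsilon$ and at $\lambda=1$ (Theorem 5).

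- **Memory-one strategies.** For standard target-based attacker utilities with a unique best target, and two classes of stubborn strategies, the same value is approached without a display. Five targets suffice, and three suffice when the defender wants to guard the attacker's best target (Theorem 3).

- **Two targets.** Under explicit conditions on the utilities and the stubborn strategy, we bound all memory-one strategies and deduce that the ZD strategy of [1] is optimal among them for small $\lambda$ (Theorem 1). Under related conditions, we give a ZD strategy with two public bits that is $\varepsilon$-optimal for all $\lambda\le 1-\varepsilon$ (Theorem 2).

## II. Stochastic Stackelberg Asymmetric Security Game

There are $K\ge2$ targets. In each stage the defender guards a target $i$ and the attacker simultaneously attacks a target $j$. They receive $d_{ij}$ and $a_{ij}$, and the state becomes $s=ij$. Let $\mathcal S$ be the set of states and let $a^*=\max_{ij}a_{ij}$. Let $R_d$ and $R$ be the ranges (maximum minus minimum) of $d$ and $a$.

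**Assumption 1.** $a_{jj}<a^*$ for every target $j$.

This is weaker than the assumption of [1], which takes $K=2$ and
$$
\min\{d_{11},d_{22}\}>\max\{d_{12},d_{21}\},\qquad a_{11}<a_{12},\qquad a_{22}<a_{21}. \tag{1}
$$

**Definition 1.** A defender's strategy with a *display* has a finite set of labels. The *public state* $\sigma$ consists of the state and the current label. The guarded target is drawn from a distribution $\pi_d(\cdot|\sigma)$. After the stage, the next label is drawn from a distribution depending on $\sigma$ and the two actions. Both rules are declared in advance.

With one label, these are the memory-one strategies of [1]. A one-bit display has two labels. Labels do not affect the stage utilities.

The attacker's strategies have the form $\pi_a(\cdot|\sigma)$. The long-term utilities $U_d$ and $U_a$ are the limits of the expected average stage utilities. Our bounds hold from every initial public state.

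## III. Boundedly Rational Attacker

A *BR* is a strategy $\pi_a^{BR}$ that maximizes the attacker's discounted utility from every public state, for all discount factors sufficiently close to $1$. Such a strategy exists and maximizes $U_a$ [11].

This refines the definition in [1]. A refinement is needed because the long-term average does not constrain behavior at states that the BR eventually leaves, while stubborn moves can keep returning to those states.

A *stubborn strategy* is any fixed memory-one strategy $\pi_a^*(\cdot|s)$.

**Definition 2** (as in [1]). The boundedly rational attacker plays
$$
\pi_a^\lambda=\lambda\pi_a^{BR}+(1-\lambda)\pi_a^*.
$$
We write $U_d^\lambda(\pi_d)$ for the defender's resulting utility.

Equivalently, in each stage the attacker draws an *intended attack* from the BR and executes it with probability $\lambda$. An SSE strategy is a memory-one strategy maximizing $U_d^1$, with ties among BRs broken in the defender's favor. We take $\lambda>0$, since the BR plays no role at $\lambda=0$.

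Our guarantees hold for every BR, so they need no tie-breaking rule. They remain true if the defender may instead select any maximizer of $U_a$. Some results use the following assumption, whose first half is that of [1].

**Assumption 2.** $\pi_a^*(1|i1)=1$ for every $i$, and $d_{11}=\max_{ij}d_{ij}$.

## IV. Performance of Lure Strategies

We first give an upper bound for all strategies. We then treat two special cases before showing that the bound is tight in general.

### A. An Upper Bound

Suppose the defender could choose the intended attack herself. For $\psi\in\mathbb R^{\mathcal S}$, put
$$
F_\psi(s,i,j)=\lambda\big(d_{ij}+\psi(ij)\big)+(1-\lambda)\sum_k\pi_a^*(k|s)\big(d_{ik}+\psi(ik)\big).
$$
Her utility would then be the value of the linear program
$$
W(\lambda)=\min_{W,\psi}\big\{W:\ W+\psi(s)\ge F_\psi(s,i,j)\ \text{ for all }s,i,j\big\}. \tag{2}
$$
The next lemma is proved in Appendix B.

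**Lemma 1.** Let $\lambda\in(0,1]$.

(i) There is a *plan* $s\mapsto(\iota(s),\tau(s))$ such that every defender's strategy satisfies
$$
W(\lambda)-\beta R_d/\lambda\ \le\ U_d^\lambda(\pi_d)\ \le\ W(\lambda).
$$
Here $\beta$ is the long-run frequency of stages in which the guarded target and the intended attack are not $(\iota(s),\tau(s))$.

(ii) Suppose $\pi_a^*(\cdot|s)=y$ for all $s$. Then $W(\lambda)=\max_{i,j}\big[\lambda d_{ij}+(1-\lambda)\sum_ky_kd_{ik}\big]$, and any maximizing pair serves as a constant plan in (i).

(iii) Under Assumption 2, $W(\lambda)=d_{11}$. Let $\beta_d$ and $\beta_a$ be the frequencies with which the guarded target and the intended attack differ from $1$. Then actual attacks differ from $1$ with frequency at most $\beta_a$, and
$$
U_d^\lambda(\pi_d)\ge d_{11}-R_d(\beta_d+\beta_a).
$$

### B. ZD Strategies with Two Targets

Write $P_{ij}=(d_{ij},a_{ij})$, and let $v$ be the attacker's minimax value in the stage game.

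The ZD strategy used for small $\lambda$ in [1] enforces the line through $P_{11}$ and $P_{12}$. Once it guards target 1, it does so forever. If the stubborn strategy always attacks target 1, it then earns $d_{11}-\lambda(d_{11}-d_{12})$. The following theorem, proved in Appendix C, compares this with all memory-one strategies.

**Theorem 1.** Let $K=2$. Assume (1), $d_{11}\ge d_{22}$ and $\max\{a_{11},a_{22}\}<\min\{a_{12},a_{21}\}$, and let $\pi_a^*$ always attack target 1. Put $\gamma=v-\max\{a_{11},a_{22}\}>0$. For every $\lambda\in(0,1)$ and every memory-one strategy,
$$
d_{11}-U_d^\lambda(\pi_d)\ \ge\ \min\Big\{\lambda(d_{11}-d_{12}),\ \frac{\gamma(1-\lambda)^2}{8R}(d_{11}-d_{21})\Big\}.
$$

The first term is the smaller one on an explicit interval $(0,\lambda_0]$. There the ZD strategy of [1], when it exists, is optimal among all memory-one strategies. However, for every $\lambda\in(0,1)$, all memory-one strategies stay a positive distance below $W(\lambda)=d_{11}$.

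A display can close this gap while preserving unilateral control. We call a strategy with a display *ZD* if there is a nonconstant affine function $B$ with $B(U_d,U_a)=0$ against every attacker's strategy. The next theorem is proved in Appendix D.

**Theorem 2.** Let $K=2$, and assume (1), Assumption 2 and $a_{22}<a_{12}\le a_{21}$. Suppose $P_{21}$ and $P_{22}$ lie strictly on the same side of the line through $P_{11}$ and $P_{12}$. For every $\varepsilon>0$ there is a ZD strategy with a two-bit display, independent of $\lambda$ and $\pi_a^*$, such that
$$
U_d^\lambda\ge W(\lambda)-\varepsilon\quad(0<\lambda\le1-\varepsilon),\qquad U_d^\lambda\ge d_{12}-\varepsilon\quad(0<\lambda\le1).
$$

The side condition is the strict form of the existence condition in [1]. The new strategy enforces an arbitrarily small translate of the same line, and at $\lambda=1$ it loses at most $\varepsilon$ to the original. On all of $(0,1-\varepsilon]$, it is within $\varepsilon$ of the best strategy of any kind.

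### C. Memory-One Strategies with Several Targets

Spare targets can take the place of the display. Call the attacker's utilities *target-based* if $a_{jj}=c_j$ and $a_{ij}=u_j>c_j$ for $i\ne j$. This is the usual security game form [4,13]. The next theorem is proved in Appendix E.

**Theorem 3.** Let the attacker's utilities be target-based, let $u_j$ have a unique maximizer $q$, and let $\lambda\in(0,1)$. Define a target $r$ in either of these cases:

(a) Assumption 2 holds, and $r=1$.

(b) $\pi_a^*(\cdot|s)=y$ for all $s$, $d_{ii}\ge d_{ij}$ for all $i,j$, and $r$ maximizes $\lambda d_{ii}+(1-\lambda)\sum_ky_kd_{ik}$ over $i$.

If $K\ge5$, or if $K\ge3$ and $r=q$, then for every $\varepsilon>0$ some memory-one strategy has $U_d^\lambda\ge W(\lambda)-\varepsilon$.

The strategy is especially simple when $r=q=1$. Number the other targets so that $u_2$ is the second largest value. If $c_1>u_2$, always guarding target 1 is optimal. Otherwise take $0<\epsilon<1/3$ and
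$$
\pi_d(3|21)=1,\qquad \pi_d(2|32)=1,\qquad \pi_d(2|s)=\epsilon=1-\pi_d(1|s)\ \text{ for all other }s. \tag{3}
$$
In case (a), this strategy satisfies
$$
U_d^\lambda\ge d_{11}-\frac{3\epsilon R_d}{1-\lambda}\qquad\text{for all }\lambda\in(0,1). \tag{4}
$$
It requires no optimization and no knowledge of $\lambda$.

### D. The General Case

The main result allows arbitrary defender's utilities and an arbitrary stubborn strategy. Its proof is in Appendix F.

**Theorem 4.** Let $K\ge2$ and $\lambda\in(0,1)$, and let Assumption 1 hold. For every stubborn strategy and every $\varepsilon>0$, there is a strategy with a one-bit display such that
$$
W(\lambda)-\varepsilon\le U_d^\lambda(\pi_d)\le W(\lambda).
$$
Hence $W(\lambda)$ is the supremum of the defender's utility. The strategy is given by explicit formulas from the plan of Lemma 1.

Under Assumption 1, the attacker's utilities therefore have no effect on this supremum. Combining Theorem 4 with Lemma 1 and Theorem 1 gives the comparison studied in [1], now for every $\lambda\in(0,1)$.

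**Corollary 1.** The strategy of Theorem 4 loses at most $\varepsilon$ to any SSE or ZD strategy. Under the hypotheses of Theorem 1, and for small enough $\varepsilon$, it is strictly better than every SSE strategy and every memory-one ZD strategy.

It remains to consider $\lambda=1$. A BR earns at least $v$, so every defender's strategy satisfies
$$
U_d^1\le V^*:=\max\Big\{\sum_s\nu_sd_s:\ \nu\text{ a distribution on }\mathcal S,\ \sum_s\nu_sa_s\ge v\Big\}.
$$
This is the familiar bound for commitment with memory; see [6]. In particular, $V^*$ is at least the SSE utility. The next theorem, proved in Appendix G, reaches both bounds with one strategy.

**Theorem 5.** Let $K\ge2$, and let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is a strategy with a display of $K^2+2$ labels, independent of $\lambda$ and $\pi_a^*$, such that
$$
U_d^\lambda\ge W(\lambda)-\varepsilon\quad(0<\lambda\le1-\varepsilon),\qquad U_d^\lambda\ge V^*-\varepsilon\quad(0<\lambda\le1).
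$$

## V. Applications

In both examples, the stubborn strategy always attacks target 1.

### A. MTD with Two Targets

Take $P_{11}=(0,0)$, $P_{12}=(-2,3)$, $P_{21}=(-6,4)$ and $P_{22}=(-1,0)$. Theorems 1 and 2 both apply, with $\gamma=12/7$ and $R=4$. Every memory-one strategy loses at least $\min\{2\lambda,\frac9{28}(1-\lambda)^2\}$.

The ZD strategy of [1] loses $2\lambda$, so it is the best memory-one strategy for $\lambda\le0.12$. The ZD strategy of Theorem 2 loses at most $\varepsilon$ for all $\lambda\le1-\varepsilon$.

### B. MTD with Three Targets

Take $u=(4,3,2)$, $c=(0,0,0)$ and $d=-a$. Repeating the mixed action $(7,5,1)/13$ is an SSE strategy, and it loses $24/13$ against every attacker. Always guarding target 1 loses $3\lambda$.

Under (3), the states $21$, $32$ and $31$ have frequencies $\mu$, $\lambda\mu$ and $(1-\lambda)\mu$, where $\mu=\epsilon/(1-\lambda+\epsilon(1+\lambda))$. The loss is therefore $(8-\lambda)\mu$.

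| Defender's loss | $\lambda=0.2$ | $\lambda=0.5$ | $\lambda=0.8$ | $\lambda=0.9$ |
|---|---|---|---|---|
| SSE strategy | 1.85 | 1.85 | 1.85 | 1.85 |
| Always guard 1 | 0.60 | 1.50 | 2.40 | 2.70 |
| Strategy (3), $\epsilon=0.01$ | 0.10 | 0.15 | 0.33 | 0.60 |

## VI. Discussion

With one public bit, the defender can do almost as well as if she controlled the attacker's rational moves. Since $W(\lambda)\to\max d_{ij}$ as $\lambda\to1$, her optimal utility jumps at $\lambda=1$ whenever $V^*<\max d_{ij}$.

The results rely on two features of the model in [1]: the attacker is patient, and his BR does not anticipate his own stubborn moves. They do not cover an attacker who accounts for those moves. The display enlarges the strategy class of [1], and Theorem 1 shows that some enlargement is necessary with two targets. Among our constructions, only that of Theorem 2 is claimed to be ZD.

We have not determined the best memory-one utility with two targets for large $\lambda$. Nor do we know whether five targets are necessary in Theorem 3 when $r\ne q$.

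## Appendix A: Notations and Tools

For a fixed defender's strategy, the attacker's optimality equation is
$$
g+h(\sigma)=\max_j\ \mathbb E\big[a_{ij}+h(\sigma')\mid\sigma,j\big], \tag{A1}
$$
where $i$ is the guarded target and $\sigma'$ is the next public state. We use the following standard facts [11; 12, Ch. 8].

- The attacker's optimal long-term utility is a constant $g$ if (A1) has a solution. It is also constant if each public state can be reached from every other under some strategy.
- When it is constant, each BR uses only maximizers of some solution $(g,h)$ of (A1). This follows by inserting the expansion $g/(1-\delta)+h+o(1)$ of its discounted value into the discounted optimality equation.

Long-run frequencies form a stationary distribution. If visits to a set begin at rate at most $\epsilon$, end almost surely, and have mean length at most $T$, then the set has frequency at most $\epsilon T$.

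**Lemma 2.** Suppose $(g,h)$ solves (A1) with a unique maximizer at each public state. Suppose some $\sigma_0$ is accessible from every public state when these maximizers are played. Then they form the only BR.

*Proof.* Take a BR, with transition matrix $M'$ and associated solution $(g,h')$, and put $x=h'-h$. Then $x=M'x-e$, where $e\ge0$ is the BR's slack in the equation for $h$.

At a maximum of $x$, we must have $e=0$, and all successors are maxima. Thus the set of maxima is closed under the given maximizers, and it contains $\sigma_0$.

If $M$ is the transition matrix of the given maximizers, then $x\ge Mx$. So the set of minima is closed under $M$ and also contains $\sigma_0$. Hence $x$ is constant and $e=0$. ∎

## Appendix B: Proof of Lemma 1

Let $V_\delta(s)=\max_{i,j}F_{\delta V_\delta}(s,i,j)$ be the discounted value when the defender chooses both $i$ and $j$. Write $\operatorname{sp}$ for maximum minus minimum. Using at $s'$ the maximizer for $s$ gives
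$$
V_\delta(s)-V_\delta(s')\le(1-\lambda)(R_d+\operatorname{sp}V_\delta).
$$
Hence $\operatorname{sp}V_\delta\le(1-\lambda)R_d/\lambda$. Along a subsequence $\delta\to1$, we have $V_\delta-V_\delta(11)\to\psi$ and $(1-\delta)V_\delta(11)\to W$, where
$$
W+\psi(s)=\max_{i,j}F_\psi(s,i,j),\qquad \operatorname{sp}(d+\psi)\le R_d/\lambda .
$$

Let $(\iota(s),\tau(s))$ attain the maximum. The gap $W+\psi(s)-F_\psi(s,i,j)$ lies in $[0,R_d/\lambda]$ and vanishes on the plan. Summing over stages, $\psi$ telescopes, so $U_d^\lambda$ equals $W$ minus the average gap.

The same telescoping shows that every feasible value in (2) is at least the utility $W$ of the plan. Thus $W=W(\lambda)$, which proves (i). For (ii), take $\psi=0$.

For (iii), the constant plan $(1,1)$ is absorbed in state $11$, so $W(\lambda)=d_{11}$. Let $n$ be the frequency of attacks other than $1$. A stubborn move can produce such an attack only directly after another one. Hence $n\le\lambda\beta_a+(1-\lambda)n$, and so $n\le\beta_a$. The outcome differs from $11$ with frequency at most $\beta_d+n$. ∎

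## Appendix C: Proof of Theorem 1

We have $\gamma>0$ because the attacker can mix, putting weight close to $1$ on the target with the larger diagonal utility. Put
$$
\kappa=\frac{\gamma}{6R},\qquad N=\frac{8R}{\gamma(1-\lambda)^2}.
$$
It suffices to treat the stationary distribution $\mu$ of one recurrent class of the actual play. Let $\mu_i=\mu_{i1}+\mu_{i2}$. Since each stubborn move attacks target 1, we have $\mu_{i1}\ge(1-\lambda)\mu_i$.

If $\mu_1=0$, the loss is at least $(1-\lambda)(d_{11}-d_{21})$, which suffices.

Suppose $\mu_2=0$. The class cannot be $\{11\}$, since the BR would then earn $a_{11}<v$. So the defender guards target 1 after both $11$ and $12$, the BR attacks target 2 there, and the loss is $\lambda(d_{11}-d_{12})$.

Now let $\mu_1,\mu_2>0$. Each guarded target is then abandoned with positive probability at some state, so the attacker can reach every state from every other. The BR therefore uses only maximizers of a solution $(g,h)$ of (A1), with $v\le g\le a^*$.

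Let $w_s=\pi_d(2|s)$ and $Q_s=a_s+h(s)$, and define
$$
\ell_j(w)=(1-w)Q_{1j}+wQ_{2j},\qquad \phi=\max\{\ell_1,\ell_2\}.
$$
Equation (A1) becomes
$$
\phi(w_s)-Q_s=g-a_s. \tag{C1}
$$
The right side lies in $[-R,R]$, and is at least $\gamma$ for $s=11,22$.

*Step 1: two observations.* Put $D_1=Q_{12}-Q_{11}$, $D_2=Q_{21}-Q_{22}$ and $X=\max\{Q_{21}-Q_{11},0\}$.

Since $\phi\le\max_s Q_s$, equation (C1) shows that neither $Q_{11}$ nor $Q_{22}$ is the largest entry of $Q$. Hence $D_1>0$ or $D_2>0$. As $\ell_2(w)-\ell_1(w)=(1-w)D_1-wD_2$, it follows that
$$
\text{if attack 1 is a maximizer at }w\text{ and attack 2 is one at }w',\text{ then }w'\le w. \tag{C2}
$$
Also $Q_{22}\ge\phi(w_{22})-R\ge\min\{Q_{11},Q_{21}\}-R$, so $D_2\le R+X$.

*Step 2: intending attack 1 is costly.* Suppose attack 1 is a maximizer at $11$ or at $12$. Let $s=11$ if it is one at $11$, and let $s=12$ otherwise. Write $w=w_s$. We claim that
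$$
\mu_{21}\ge\kappa(1-\lambda)\mu_s. \tag{C3}
$$
The flow from $s$ to $21$ is at least $(1-\lambda)w\mu_s$, so the claim holds if $w\ge\kappa$. In particular, we may assume $w\le1/3$.

From $(1-w)D_1\le wD_2$ we get $D_1\le\frac32w(R+X)$. Also $\phi(w)\le Q_{11}+wX$. By convexity,
$$
\phi(w')\le Q_{11}+\tfrac32w(R+X)\qquad(0\le w'\le w). \tag{C4}
$$
We have $w_{11}\le w$, trivially or by (C2). So (C1) and (C4) give $\gamma\le\frac32w(R+X)$. There are two cases.

- Attack 2 is a maximizer at $21$. Then $w_{21}\le w$, so (C1) and (C4) give $X\le R+(R+X)/2$. Hence $X\le3R$ and $w\ge\kappa$.

- Attack 1 is the only maximizer at $21$. Then play leaves $21$ with probability exactly $z=1-w_{21}$, and $z>0$ because $\mu_1>0$. Equation (C1) gives $zX\le R$, so $z\gamma\le3wR$ and $w\ge\kappa z$. Flow balance at $21$ gives $z\mu_{21}\ge(1-\lambda)w\mu_s$.

In both cases (C3) follows.

*Step 3: counting.* Let $m$ be the frequency with which attack 1 is intended. If $s=11$, then $m\le\mu_2+\mu_{11}/(1-\lambda)$. If $s=12$, then $m\le\mu_2+\mu_{12}$. If there is no such $s$, then $m\le\mu_2$. In all cases, (C3) and $\mu_2\le\mu_{21}/(1-\lambda)$ give
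$$
m+\mu_2\le\frac{2+1/\kappa}{(1-\lambda)^2}\,\mu_{21}\le N\mu_{21}.
$$
Since $\mu_{12}+\mu_{22}=\lambda(1-m)$ and $\mu_{22}\le\lambda\mu_2$, we obtain $\mu_{12}\ge\lambda(1-N\mu_{21})$. With $t=\min\{1,N\mu_{21}\}$, the loss is at least
$$
(1-t)\,\lambda(d_{11}-d_{12})+t\,(d_{11}-d_{21})/N .
$$
This is a convex combination of the two terms in the theorem. ∎

## Appendix D: Proof of Theorem 2

Choose an affine function $B^0$ of the utility pair whose values at the points $P_{ij}$ satisfy
$$
B^0_{11}=B^0_{12}=0,\qquad 0<m\le B^0_{2j}\le\tfrac12\quad(j=1,2).
$$
Take $0<\theta<m/2$ and $H>R$, and put $B=B^0-\theta$. The label is a pair of bits $(b,f)$. The defender guards target 2 with the following probability $w$:

| | $b=0$ | $b=1$ |
|---|---|---|
| $f=0$ | $\theta$ | $2\theta/m$ |
| $f=1$ | $0$ | $1$ |

*The linear relation.* Given an attack on $j$, the expected value of $B$ is $\bar B=wB^0_{2j}-\theta$. It lies in $[-\theta,0)$ when $b=0$, and in $[\theta,\frac12]$ when $b=1$. Flip $b$ with probability $|\bar B|$, independently of the update of $f$. This is a displayed version of the two-point construction of [5].

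Then $\mathbb E[b'-b\mid\sigma,j]=-\bar B$, and telescoping gives $B(U_d,U_a)=0$ against every attacker. So $B^0$ has average $\theta$, and target 2 is guarded with frequency $\beta_d\le\theta/m$. In particular, $U_d^\lambda\ge d_{12}-R_d\theta/m$.

*The BR.* Put $\alpha=(a_{21}-a_{12})/B^0_{21}\ge0$, $\tilde a=a-\alpha B$ and $g=a_{12}+\alpha\theta$. Then
$$
\tilde a_{12}=\tilde a_{21}=g,\qquad \tilde a_{11}<g,\qquad \tilde a_{22}<g .
$$
Update $f$ as follows.

- When $f=0$, attack 1 sets $f=1$ with probability $(1-w)(a_{12}-a_{11})/H$. Attack 2 leaves $f=0$.
- When $f=1$, the requested attack is $2$ if $b=0$ and $1$ if $b=1$. The bit $f$ stays at $1$ exactly when the request is met.

For $h=Hf+\alpha b$, we have
$$
\mathbb E[a_{ij}+h(\sigma')-h(\sigma)]=\mathbb E[\tilde a_{ij}]+H\,\mathbb E[f'-f].
$$
This equals $g$ for attack 1 when $f=0$, and for the requested attack when $f=1$. For the other attack it is strictly smaller, using $w>0$ when $f=0$. State $12$ with label $(b,f)=(0,1)$ is accessible from everywhere. Lemma 2 therefore identifies the BR.

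*Actual play.* Call a stage a test if $f=1$, $b=0$ and the previous attack was $1$. By Assumption 2, each test resets $f$ with probability $1-\lambda$.

While $f=1$, the bit $b$ flips with probability at least $\theta$ per stage. A flip from $1$ to $0$ that keeps $f=1$ is followed by a test. So a test is played, or $f$ is reset, within $2/\theta+1\le3/\theta$ stages on average.

Visits to $\{f=1\}$ thus have mean length at most $3/(\theta(1-\lambda))$, and they begin at rate at most $R/H$. Lemma 1(iii) gives
$$
U_d^\lambda\ge d_{11}-R_d\Big(\frac\theta m+\frac{3R}{\theta(1-\lambda)H}\Big).
$$
Choose $\theta$ small and then $H$ large. ∎

## Appendix E: Proof of Theorem 3

**The case $r=q$.** Number the targets so that $r=1$ and $u_2=\max_{j\ne1}u_j$. If $c_1>u_2$, always guard target 1. The BR then always attacks it, and Lemma 1 applies.

Otherwise use (3), and put
$$
g=\frac{u_1+u_2}{2},\qquad H=\frac{g-c_1}{\epsilon}-(u_1-c_1).
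$$
Since $c_1\le u_2$ and $\epsilon<1/3$, we have $H>(u_1-c_1)/2\ge u_1-g$. Set
$$
h(21)=H,\qquad h(32)=H+\frac{u_1-u_2}{2},\qquad h=0\text{ elsewhere}.
$$
Attacking 2 at state $21$ and attacking 1 elsewhere gives equality in (A1).

Every other attack leads to a state with $h=0$. At $21$ and $32$, it yields at most $u_1<g+H$. Elsewhere it yields at most $u_2<g$. State $21$ is accessible from everywhere, so Lemma 2 identifies the BR.

In case (a), let $\mu$ denote the long-run frequencies, and let $\mu_2$ be the frequency of guarding target 2. Then
$$
\mu_2\le\epsilon+\mu_{32}=\epsilon+\lambda\mu_{21}\le\epsilon+\lambda\mu_2 .
$$
Hence $\mu_{21}\le\mu_2\le\epsilon/(1-\lambda)$. Since $\beta_d=\mu_2+\mu_{21}$ and $\beta_a=\mu_{21}$, Lemma 1(iii) gives (4).

In case (b), $y_1+y_2\le1$. So the requests at $21$ and $32$ are both met with probability at most $1-(1-\lambda)/2$. Visits to $\{21,32\}$ have mean length at most $4/(1-\lambda)$. Hence $\beta\le\epsilon+4\epsilon/(1-\lambda)$, and Lemma 1(i),(ii) applies.

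**The case $r\ne q$, $K\ge5$.** Choose distinct targets $p_1,p_2,p_3$ outside $\{r,q\}$, and use the following strategy.

| State | Guarded target | Requested attack |
|---|---|---|
| $s_1=p_1q$ | $p_1$ with probability $1-\eta$, and $p_2$ with probability $\eta$ | $q$ |
| $s_2=p_2q$ | $p_3$ | $r$ |
| $s_3=p_3r$ | $p_1$ | $q$ |
| any other | $r,\ q,\ p_3$ with probabilities $1-\theta-\epsilon,\ \theta,\ \epsilon$ | $r$ |

Put $\xi=\eta(u_q-u_r)/(1+2\eta)$ and $g=u_q-\xi$. Given a small $\theta>0$, take $\eta>0$ so small that
$$
g>u_q-\theta(u_q-c_q),\qquad g>u_j\quad(j\ne q). \tag{E1}
$$
Define $H$ by
$$
g=(1-\theta-\epsilon)c_r+(\theta+\epsilon)u_r+\epsilon H .
$$
Then $\epsilon H\ge g-u_r>0$, so $H>2R$ for small $\epsilon$. Set
$$
h(s_1)=H-\xi,\qquad h(s_2)=H-(g-u_r),\qquad h(s_3)=H,\qquad h=0\text{ elsewhere}.
$$
The requested attacks give equality in (A1). At $s_1$ this is the definition of $\xi$, and at $s_2$ and $s_3$ it is immediate. At the other states it is the definition of $H$.

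Every other attack leads to a state with $h=0$. At $s_1,s_2,s_3$ it is strictly worse because $h>R$ there. Elsewhere it is strictly worse by (E1). State $s_3$ is accessible from everywhere, so Lemma 2 identifies the BR.

In both cases (a) and (b), we have $\pi_a^*(r|s_2)+\pi_a^*(q|s_3)\le1$. So the consecutive requests at $s_2$ and $s_3$ are both met with probability at most $1-(1-\lambda)/2$. Visits to $\{s_1,s_2,s_3\}$ therefore have mean length at most
$$
T=1+\frac{2(2+1/\eta)}{1-\lambda}.
$$
The guarded target and intended attack differ from $(r,r)$ with frequency at most $\theta+\epsilon+\epsilon T$. Choose $\theta$, $\eta$ and $\epsilon$ small, in this order, and apply Lemma 1. ∎

## Appendix F: Proof of Theorem 4

The upper bound is Lemma 1(i). For the lower bound, choose $p,q$ with $a_{pq}=a^*$, and a target $p'\ne p$. For each state $s$, choose a target $\chi(s)$ with $\pi_a^*(\chi(s)|s)\le1/2$. By Assumption 1,
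$$
\Delta:=a^*-\max_j\frac1K\sum_ia_{ij}>0 .
$$
Take $\theta\in(0,1)$ and $H>2R$, and put
$$
\eta=\frac{\theta\Delta}{4R},\qquad g=a^*-\frac{\theta\Delta}2=a^*-2\eta R .
$$
The displayed bit is $f$. There are three kinds of public states.

**Home states** have $f=0$, and we set $h=0$. The defender guards $\iota(s)$ with probability $1-\theta$, and a uniformly random target with probability $\theta$. Every attack then has expected stage utility at most $a^*-\theta\Delta<g$.

The requested attack is $\tau(s)$. Let $b_s\in(0,R]$ be $g$ minus its expected stage utility. If the request is met and the new state is $s'$, set $f=1$ with probability $b_s/h(s',1)$. Otherwise keep $f=0$.

**Reward states** have $f=1$ and last guarded target $p$, and we set $h=H$. The defender guards $p$ with probability $1-\eta$ and $p'$ with probability $\eta$. The requested attack is $q$, whose expected stage utility is
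$$
\bar a=(1-\eta)a^*+\eta a_{p'q}\ge a^*-\eta R .
$$
If the request is met, keep $f=1$ with probability $(g+H-\bar a)/(H-\eta R)$. This lies in $(0,1]$ because $g\le\bar a-\eta R$.

**Test states** have $f=1$ and last guarded target other than $p$, and we set $h=H-R$. The defender guards $p$ and requests $\chi(s)$. If the request is met, keep $f=1$ with probability $(g+H-R-a_{p\chi(s)})/H\in(0,1]$.

In reward and test states, any other attack resets $f$ to $0$.

These probabilities make each requested attack satisfy (A1) with equality. At a home state, any other attack yields less than $g$. At a reward or test state, any other attack yields at most $a^*<g+H-R$. The public state $(pq,1)$ is accessible from everywhere. By Lemma 2, the only BR is to meet every request.

In actual play, visits to $\{f=1\}$ begin at rate at most $R/(H-R)\le2R/H$. A reward state is followed by a test or home state with probability at least $\eta$. A test resets $f$ with probability at least $(1-\lambda)/2$. Hence these visits have mean length at most $4/(\eta(1-\lambda))$.

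At home states, the plan is followed with probability at least $1-\theta$. Lemma 1(i) therefore gives
$$
U_d^\lambda\ge W(\lambda)-\frac{R_d}{\lambda}\Big(\theta+\frac{32R^2}{\theta\Delta(1-\lambda)H}\Big).
$$
Choose $\theta$ small and then $H$ large. ∎

## Appendix G: Proof of Theorem 5

Let $g_0=\max\{v,a_{11}\}$. Assumption 1 gives $g_0<a^*$. Some optimal distribution in the definition of $V^*$ gives the attacker at least $g_0$: take the point mass at $11$ if $a_{11}\ge v$, and any optimizer otherwise.

Mix in a small weight on a pair with utility $a^*$, and a much smaller weight on the uniform distribution. This gives a distribution $\nu$ with
$$
\nu_{\min}:=\min_s\nu_s>0,\qquad \bar a:=\sum_s\nu_sa_s>g_0,\qquad \bar d:=\sum_s\nu_sd_s\ge V^*-\varepsilon/3 .
$$
Fix $g\in(g_0,\bar a)$ and $H>2R$. Let $x$ be a mixed action holding the attacker to $v$, and put
$$
\epsilon=\frac{g-a_{11}}H,\qquad \rho=\frac{g-\sum_ix_ia_{i1}}R\in(0,1].
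$$
The labels are the following.

- **Home**, with $h=0$. Guard target 1. After attack 1, draw a request from $\nu$ with probability $\epsilon$, and otherwise stay home. After any other attack, move to punishment.
- **Punishment**, with $h=-R$. Guard according to $x$. After attack 1, return home with probability $\rho$. Otherwise stay.
- **Request $ij$**, with $h=H+a_{ij}-\bar a$. Guard $i$. After attack $j$, draw a fresh request with probability $1-(\bar a-g)/H$. Otherwise return home.

A fresh request has expected $h$ equal to $H$. So (A1) holds with equality for attack 1 at home and in punishment, and for attack $j$ at request $ij$.

Other attacks are strictly worse. At home they yield at most $a^*-R<g$. In punishment they yield at most $v-R<g-R$. At a request they yield at most $a^*<g+H-R$. State $11$ with the home label is accessible from everywhere, so Lemma 2 identifies the BR.

In actual play, runs of requests begin at rate at most $\epsilon$. By Assumption 2, a punishment can begin only at a home stage whose previous attack was not $1$. Such a stage must directly follow a request. So punishments also begin at rate at most $\epsilon$.

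Let $\lambda<1$. A stubborn move misses a fresh request with probability at least $\nu_{\min}$. Request stages therefore have frequency at most $\epsilon/((1-\lambda)\nu_{\min})$. By Lemma 1(iii), the same bound holds for attacks other than $1$. Punishment stages with attack 1 have frequency at most $\epsilon/\rho$. All remaining stages have outcome $11$, so
$$
U_d^\lambda\ge d_{11}-R_d\,\epsilon\Big(\frac{2}{(1-\lambda)\nu_{\min}}+\frac1\rho\Big). \tag{G1}
$$

Now take any $\lambda\in(0,1]$. Home stages with attack 1 pay $d_{11}\ge\bar d$. Request stages pay at least $\bar d-(1-\lambda)R_d$ on average. Each punishment stage ends the punishment with probability at least $\lambda\rho$, so the other stages have frequency at most $\epsilon+\epsilon/(\lambda\rho)$. Hence
$$
U_d^\lambda\ge\bar d-R_d\Big(1-\lambda+\epsilon+\frac{\epsilon}{\lambda\rho}\Big). \tag{G2}
$$

Choose $0<\varepsilon'\le\min\{\varepsilon,1/2\}$ with $R_d\varepsilon'\le\varepsilon/3$, and take $H$ large. For $\lambda\le1-\varepsilon'$, (G1) gives $U_d^\lambda\ge d_{11}-\varepsilon\ge V^*-\varepsilon$. For $\lambda>1-\varepsilon'$, (G2) gives $U_d^\lambda\ge V^*-\varepsilon$. ∎
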